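\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.91cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Infinite-Horizon Reachability Analysis Is Undecidable for Finite-State Systems with Unmodeled Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that no algorithm decides the infinite-horizon safety of a finite-state system in feedback with one scalar, norm-bounded, linear time-invariant (LTI) perturbation $\Delta$ that starts at rest. For any fixed $K$, this holds under the promise that either some $\Delta$ of norm at most $1$ causes a failure or no $\Delta$ of norm at most $K$ does. Bounded measurement noise and a finite-energy input disturbance are allowed. Hence every sound algorithm for certifying these systems, including any search over storage functions and integral quadratic constraints (IQCs), is conservative by an unbounded factor. With one scalar register added, there is a single system whose reachable set has no computable convergent sequence of outer bounds. The undecidability extends to sampled-data loops with an exact clock, and to three-state discrete-time polynomial systems with a finite-valued time-varying parameter. We also locate its boundary. For finite-state systems, $\Hinf$-bounded LTI perturbations, and a computable bound on the disturbance energy released up to each time, safety with a margin is decidable if and only if that bound tends to infinity.
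\end{abstract}

\section{Introduction}
An outer bound on the forward reachable set (FRS) proves that a system is safe whenever the bound misses the unsafe states. To be useful, it should also cover dynamics that were left out of the model. The standard description of such dynamics is an LTI operator $\Delta$ of unknown order and bounded $\Hinf$ norm. Yin, Packard, Arcak and Seiler \cite{YPAS} brought this description into finite-horizon reachability analysis by combining dissipation inequalities with IQCs \cite{MR}. Related conditions give guarantees on the infinite horizon \cite{FSV,ISM,SKMA}. All of these conditions are sufficient only. When one fails, the analyst raises the order of the IQC filter or the degree of the storage function, or uses a richer type of constraint \cite{JSA}. Can this process be organized so that it eventually certifies every system that is safe with room to spare?

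We show that on the infinite horizon it cannot, however much room there is. To make clear that $\Delta$ is responsible, we take the nominal system to be a finite-state machine with one real input and one real output, such as a digital controller. Reachability for such a system alone is a graph search. With a norm-bounded time-varying $\Delta$ it is still solvable in polynomial time. With a norm-bounded LTI $\Delta$ it is undecidable, even if every instance is either unsafe at norm $1$ or safe at norm $K$.

There are many earlier undecidability results for nonlinear systems \cite{KCG,BT,GCB}. They store a computation in the digits of a real state or in an unbounded state. On a bounded, finite-dimensional state space, small perturbations erase such memory. Safety under perturbation can then be verified algorithmically \cite{Fr,AB,BB}, and for differential equations it implies the existence of a barrier certificate \cite{Ra}. Our result shows that this principle fails once one block of unmodeled dynamics is present. In robust control, the classical hardness results for analysis concern many uncertainty blocks and give NP-hardness \cite{BYDM}. A recent result \cite{Kh} shows that one particular class of multipliers is incomplete for stability. The obstruction here applies to every class that can be searched by an algorithm. For linear plants, reachable sets under a single IQC are characterized in \cite{RGH}, and finite-horizon worst cases under LTI uncertainty are studied through interpolation conditions in \cite{CBH}.

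The closest results concern automata with a perfect queue \cite{BZ}, with unknown timing constants \cite{AHV}, or with an unknown sampling rate \cite{CHR}. In those models the queue or the clocks are exact by assumption. A norm ball contains all pure delays, and a delay is a queue. However, it also contains operators that pass any noisy test for being a delay and then corrupt the stored data (Section~\ref{sec:queue}). The main task is therefore to rule out false alarms from \emph{all} operators in a large ball. We send only sums of periodic pulse trains through $\Delta$. The resulting errors obey a recurrence whose size does not depend on the periods, so they cannot grow large without being detected first. Coincidences between the pulse trains then test a Diophantine equation.

The contributions are: (i) undecidability with an arbitrary gap in the norm, and the resulting incompleteness of all certification algorithms; (ii) a fixed system whose FRS cannot be approximated from outside; (iii) a proof that safety with a margin is decidable exactly when the permitted disturbance energy is unbounded. Throughout, $\Delta$ starts at rest, and time is discrete or sampled by an exact clock. We make no claim about the finite-horizon problem for the continuous-time polynomial vector fields of \cite{YPAS}.

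Section~\ref{sec:setup} sets up the problem and treats time-varying perturbations. Section~\ref{sec:main} proves the undecidability results. Section~\ref{sec:finite} treats finite horizons, and Section~\ref{sec:energy} treats unbounded disturbance energy. Examples are in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:conc}.

\subsection{Notation}
Signals are real sequences indexed by $t\ge0$ and extended by zero to $t<0$. Their $\ell_p$ norms are $\norm{\cdot}_p$, and $\norm{w}_{2,[0,t]}^2:=\sum_{\tau\le t}w_\tau^2$. We identify $u$ with the power series $\sum_t u_tz^t$, so $z$ is the unit delay and convolution $*$ is multiplication. A causal LTI operator at rest is identified with its impulse response $h$. Its induced $\ell_2$ gain is $\norm{h}_{\Hinf}$, and
\[
\norm{h}_\infty\le\norm{h}_2\le\norm{h}_{\Hinf}\le\norm{h}_1 .
\]
We use three sets of LTI operators:
\begin{itemize}
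\item $\mathcal F$: finite impulse responses with nonnegative entries and $\norm{h}_1\le1$;
\item $\mathcal S_\sigma$: stable real-rational systems with $\norm{h}_{\Hinf}\le\sigma$, as in \cite[Example 1]{YPAS};
\item $\mathcal B_K$: all $h$ with $\norm{h}_2\le K$.
\end{itemize}
For $K\ge1$ we have $\mathcal F\subset\mathcal S_1\subseteq\mathcal S_K\subset\mathcal B_K$. A set of integers is recursively enumerable (r.e.) if an algorithm lists its elements. Finally, $\clip(s):=\min\{1,\max\{0,s\}\}$.

\section{Reachability Analysis with Time-Varying Perturbations}\label{sec:setup}
We begin with the class of nominal systems.

\begin{definition}
A \underline{finite-state system} $G$ consists of a finite set $Q$, an initial state $q_0$, an alarm state $q_\star$, an output map $r:Q\to\mathbb Q$, and a finite list of transitions $(q,I,q')$. Each guard $I$ is a nonempty closed interval with rational or infinite endpoints. The guards leaving each state cover $\R$. The only transition leaving $q_\star$ is $(q_\star,\R,q_\star)$.
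\end{definition}

For a causal operator $\Delta$, a trajectory of the interconnection $F_u(G,\Delta)$ satisfies
\begin{equation}\label{eq:loop}
v_t=r(q_t),\qquad l=\Delta(v+w)+n,\qquad l_t\in I\ \text{ for some transition }(q_t,I,q_{t+1}).
\end{equation}
Here $w$ is an input disturbance and $n$ is measurement noise. There is no algebraic loop, since $v_t$ depends only on earlier values of $l$. In the systems we construct, guards overlap only at endpoints, and ties may be broken in any way.

\begin{assumption}\label{ass:dist}
The disturbances have \underline{level} $(\varepsilon,R)$, where $\varepsilon\ge0$ and $R$ is a nonnegative, nondecreasing function. That is, for all $t$,
\[
|w_t|\le\varepsilon,\qquad |n_t|\le\varepsilon,\qquad \norm{w}_{2,[0,t]}\le R(t).
\]
\end{assumption}

The function $R$ plays the role of the energy release profile in \cite{YPAS}. A constant $R$ describes a finite-energy disturbance.

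\begin{definition}
$G$ is \underline{safe} for a set $\mathcal S$ of operators if no trajectory with $\Delta\in\mathcal S$ and disturbances satisfying Assumption~\ref{ass:dist} reaches $q_\star$. It is \underline{safe on $[0,T]$} if no such trajectory reaches $q_\star$ by time $T$.
\end{definition}

As a baseline, let $\mathcal N_\sigma$ be the set of all causal operators, possibly nonlinear and time-varying, that satisfy the hard IQC $\norm{\Delta(v)}_{2,[0,t]}\le\sigma\norm{v}_{2,[0,t]}$ for all $v$ and $t$. Safety is then an energy problem on a weighted graph, of the kind solved in \cite{BFLMS}.

\begin{proposition}\label{prop:tv}
Let $w=n=0$ and let $\sigma$ be rational. Safety of $G$ for $\mathcal N_\sigma$ is decidable in polynomial time. So is safety on $[0,T]$, with $T$ given in unary.
\end{proposition}
\begin{proof}
Give $(q,I,q')$ the weight $\sigma^2r(q)^2-\min_{l\in I}l^2$. Call a path from $q_0$ affordable if all its partial sums are nonnegative. Every trajectory follows an affordable path. Conversely, let $v$ be the outputs along a finite affordable path and $l$ the minimizing inputs. Consider the operator that returns $l$ as long as its input has agreed with $v$, and returns $0$ afterwards. It belongs to $\mathcal N_\sigma$ and realizes the path.

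Dynamic programming gives the largest weight of an affordable path of each length to each state. This settles the finite horizon. Deleting a cycle of nonpositive weight preserves affordability. So a shortest affordable path to $q_\star$ is either simple, or its first cycle has positive weight. Conversely, an affordable positive cycle can be repeated until it pays for any continuation. Thus $G$ is unsafe exactly when some affordable path with at most $|Q|$ transitions either reaches $q_\star$, or ends with a positive cycle at a state from which the graph leads to $q_\star$. Both cases are detected by the same dynamic program, restarted at each state for the second case.
\end{proof}

\section{Robust Reachability Analysis with LTI Perturbations}\label{sec:main}
In this section we fix an integer $K\ge1$ and rational constants $\varepsilon,R\ge0$. For $h\in\mathcal B_K$, equation \eqref{eq:loop} gives $l=h*v+\nu$, where $\nu=h*w+n$ satisfies $|\nu_t|\le KR+\varepsilon$. We will design $G$ for the normalized relation
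\begin{equation}\label{eq:norm}
l=h*v+\nu,\qquad \norm{h}_\infty\le K,\qquad \norm{\nu}_\infty\le1 .
\end{equation}
The general case follows by multiplying all outputs and guards by $\max\{1,KR+\varepsilon\}$.

We use the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Da}. It states that for every r.e.\ set $S$ of positive integers there is an integer polynomial $p$ such that $x_1\in S$ if and only if $p(x_1,\dots,x_d)=0$ for some positive integers $x_2,\dots,x_d$. In particular, no algorithm decides whether an integer polynomial has a zero in the positive integers. The following normal form rests on a classical definability argument; cf.\ \cite{Ro}.

\begin{lemma}\label{lem:arith}
From $p$ one can compute a finite system $\mathcal E$ of equations of the forms
\begin{equation}\label{eq:forms}
L_c=1,\qquad L_c=L_a+L_b,\qquad L_c=\lcm(L_a,L_b)
\end{equation}
in positive integer unknowns $L_1,\dots,L_k$, whose solutions project onto exactly the positive integer zeros of $p$ in the first $d$ coordinates.
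\end{lemma}
\begin{proof}
Write $p=p_+-p_-$, where both polynomials have nonnegative coefficients and a positive constant term. Evaluate them from $1$ and the variables by sums and products, with a new unknown for each intermediate value. A product $u=xy$ is characterized by $(x+y)^2=x^2+y^2+u+u$. A square $s=x^2$ is characterized by $s+x=\lcm(x,x+1)$. An equality $x=y$ is $x=\lcm(y,y)$. All auxiliary values are positive.
\end{proof}

\subsection{Construction of the system}\label{sec:constr}
Given $\mathcal E$, set
\begin{equation}\label{eq:const}
\alpha:=2^{k^2+k+4},\qquad \beta:=2^{k+2}\alpha K,\qquad A_i:=\beta\,2^{ki}\quad(1\le i\le k).
\end{equation}
A tuple $L$ of positive integers is represented by the operator
\[
h^L:=\sum_{j=1}^k2^{-j}z^{L_j-1}\in\mathcal F .
\]

The system $G_{\mathcal E}$ has two absorbing states with output $0$: the alarm and an \emph{off} state. All other states are called live. Each live state $q$ has a finite set $Y_q$ of expected readings, any two at least $32$ apart. If $l_t$ is within $4$ of some $y\in Y_q$, the system \emph{accepts} the reading $y$ and moves to a state $f(q,y)$. The closure of the remaining inputs leads to the off state. The live states form two phases.

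\emph{Probing phase.} The system outputs $\alpha$ at time $0$ and then outputs $0$. It stores a set $J\subseteq\{1,\dots,k\}$, initially empty. The expected readings are $\alpha\sum_{j\in J'}2^{-j}$ for the sets $J'$ disjoint from $J$, including the empty set. On accepting such a reading, it replaces $J$ by $J\cup J'$. The phase ends when $J=\{1,\dots,k\}$.

If $j$ is added by the reading at time $t$, define $L_j:=t+1$, and let $H:=\max_jL_j$. The system does not store these numbers. The accepted readings are $\alpha h^L_t$ for $0\le t<H$, and the next phase starts at time $H$.

\emph{Checking phase.} We call time $H+\tau$ step $\tau+1$. The expected readings are
\begin{equation}\label{eq:bits}
\beta\sum_{i,j=1}^k b_{ij}\,2^{ki-j},\qquad b_{ij}\in\{0,1\}.
\end{equation}
The exponents $ki-j$ run through $0,\dots,k^2-1$ without repetition. So these readings are distinct multiples of $\beta$, and an accepted reading determines all its bits. We say that event $(i,j)$ occurs at a step if $b_{ij}=1$ there. The output at the first step is $\sum_iA_i$. At each later step it is $\sum_iA_ib_{ii}$, with the bits of the preceding step.

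Each equation in \eqref{eq:forms} is tested at the first occurrence of event $(c,c)$:
\begin{itemize}
\item $L_c=1$ passes if this is step $1$;
\item $L_c=L_a+L_b$ passes if event $(a,b)$ occurs for the second time at this step;
\item $L_c=\lcm(L_a,L_b)$ passes if $(a,a)$ and $(b,b)$ occur together for the first time at this step.
\end{itemize}
The phase ends as soon as every event $(j,j)$ has occurred. The system then enters the alarm state if all tests have passed, and the off state otherwise. The tests need only finitely many flags and counters that saturate at $3$. Hence $G_{\mathcal E}$ is a finite-state system, computable from $\mathcal E$ and $K$.

The \emph{ideal} outputs and readings of the checking phase, indexed by $\tau$, are
\begin{equation}\label{eq:ideal}
u:=\sum_{i=1}^k\frac{A_i}{1-z^{L_i}},\qquad
y:=h^L*u=\beta\sum_{i,j=1}^k2^{ki-j}\frac{z^{L_j-1}}{1-z^{L_i}} .
\end{equation}

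\begin{lemma}\label{lem:ideal}
Suppose the probing phase ends with the tuple $L$. As long as the readings accepted in the checking phase are $y_0,y_1,\dots$, its outputs are $u_0,u_1,\dots$. If this continues, the phase lasts exactly $H$ steps, and it ends in the alarm state if and only if $L$ solves $\mathcal E$.

In particular, if $L$ solves $\mathcal E$ and $|l_t-(h^L*v)_t|\le3$ for $t<2H$, then the alarm is reached at time $2H$.
\end{lemma}
\begin{proof}
With the readings \eqref{eq:ideal}, event $(i,j)$ occurs at steps $L_j,\ L_j+L_i,\ L_j+2L_i,\dots$. In particular $(i,i)$ occurs at step $\tau+1$ exactly when $L_i$ divides $\tau+1$, so the next output is $u_{\tau+1}$. Event $(c,c)$ first occurs at step $L_c$. Event $(a,b)$ occurs for the second time at step $L_a+L_b$. Events $(a,a)$ and $(b,b)$ first coincide at step $\lcm(L_a,L_b)$. This proves the first part.

For the second part, an error of at most $3$ does not change an accepted reading. So the probing phase ends with $L$. Since $h^L_t=0$ for $t\ge H$, the probe has no effect on the checking phase. By induction, all of its accepted readings are ideal.
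\end{proof}

The next lemma is the key step. The checking phase can contain arbitrarily many pulses, so the errors that the probe fails to detect cannot be controlled by adding up their effects.

\begin{lemma}\label{lem:sound}
Let \eqref{eq:norm} hold, and suppose the probing phase ends with the tuple $L$. Then every reading accepted in the checking phase is the ideal one.
\end{lemma}
\begin{proof}
Put $g:=h-h^L$. For $t<H$ we have $l_t=\alpha h_t+\nu_t$, and the accepted reading is $\alpha h^L_t$. Therefore
\begin{equation}\label{eq:g}
|g_t|\le5/\alpha\qquad(0\le t<H).
\end{equation}
Define $e:=g*u$ and $P:=\prod_{i=1}^k(1-z^{L_i})$. Then $P_0=1$ and $\norm{P}_1\le2^k$. Moreover,
\[
P*u=\sum_{i}A_i\prod_{j\ne i}(1-z^{L_j}),\qquad
\norm{P*u}_1\le2^{k-1}\sum_iA_i\le\beta\,2^{k^2+k}.
\]
These bounds do not depend on $L$. For $\tau<H$, the coefficient $(P*e)_\tau=(g*(P*u))_\tau$ involves only the entries of $g$ in \eqref{eq:g}. By \eqref{eq:const} its modulus is at most $5\beta/16$. Solving for $e_\tau$ gives
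\begin{equation}\label{eq:rec}
|e_\tau|\le(2^k-1)\max_{\tau'<\tau}|e_{\tau'}|+\tfrac{5}{16}\beta\qquad(0\le\tau<H),
\end{equation}
where $e$ vanishes at negative times.

Let $\kappa:=\alpha K+5$. Then $\kappa\le2\alpha K$, so $2^k\kappa\le\beta/2$. We prove by induction on $\tau<H$ that a reading $\hat y$ accepted at step $\tau+1$ satisfies
\[
\hat y=y_\tau\quad\text{and}\quad|e_\tau|\le\kappa .
\]
By the induction hypothesis and Lemma~\ref{lem:ideal}, the outputs of the checking phase so far are $u_0,\dots,u_\tau$. Hence
\[
l_{H+\tau}=y_\tau+e_\tau+\alpha h_{H+\tau}+\nu_{H+\tau}.
\]
Together with $|l_{H+\tau}-\hat y|\le4$ and \eqref{eq:norm}, this gives
\begin{equation}\label{eq:close}
|\hat y-y_\tau-e_\tau|\le\kappa .
\end{equation}
Now \eqref{eq:rec} and the induction hypothesis imply
\[
|\hat y-y_\tau|\le2^k\kappa+\tfrac5{16}\beta\le\tfrac{13}{16}\beta .
\]
Both $\hat y$ and $y_\tau$ are multiples of $\beta$, so they are equal. Then \eqref{eq:close} gives $|e_\tau|\le\kappa$, which closes the induction. By Lemma~\ref{lem:ideal}, the phase has no step beyond step $H$.
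\end{proof}

\subsection{Undecidability and its consequences for outer bounds}

\begin{theorem}\label{thm:main}
Fix an integer $K\ge1$, and let Assumption~\ref{ass:dist} hold with rational constants $\varepsilon,R\ge0$. From any integer polynomial $p$ one can compute a finite-state system $G$ with the following properties.
\begin{enumerate}
\item[(a)] If $p$ has a zero in the positive integers, there is a $\Delta\in\mathcal F$ for which every trajectory reaches the alarm.
\item[(b)] Otherwise, $G$ is safe for $\mathcal B_K$.
\end{enumerate}
Consequently, no algorithm distinguishes the systems that are unsafe for $\mathcal S_1$ from those that are safe for $\mathcal S_K$. Safety is also undecidable for every set $\mathcal S$ with $\mathcal F\subseteq\mathcal S\subseteq\mathcal B_K$.
\end{theorem}
\begin{proof}
Take $\mathcal E$ from Lemma~\ref{lem:arith}, and let $G$ be $G_{\mathcal E}$, scaled as described after \eqref{eq:norm}. If $L$ solves $\mathcal E$, then $\Delta=h^L$ forces the alarm by Lemma~\ref{lem:ideal}. Conversely, a trajectory with $h\in\mathcal B_K$ that reaches the alarm completes the probing phase with some tuple $L$. By Lemma~\ref{lem:sound} its accepted readings in the checking phase are ideal. By Lemma~\ref{lem:ideal}, $L$ solves $\mathcal E$. An algorithm of either of the stated kinds would therefore decide whether $p$ has a zero in the positive integers.
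\end{proof}

The admissible sets $\mathcal S$ include the unit balls of $\Hinf$, $\mathcal H_2$ and $\ell_1$. For an $\ell_1$ ball the energy bound on $w$ is not needed, because \eqref{eq:norm} then follows, after scaling, from the amplitude bounds alone.

By a \emph{certification method} we mean an algorithm that takes $G$ and may halt with the answer ``safe'', but may also run forever. It is \emph{sound} if it gives that answer only when $G$ is safe for $\mathcal S_1$. An example is a search through all IQC filter orders and all degrees of storage functions and multipliers, since each stage is a decidable semialgebraic feasibility problem. Define also the safety margin $\sigma^\star(G):=\sup\{\sigma\ge0: G\text{ is safe for }\mathcal S_\sigma\}$, with $\sup\emptyset=0$.

\begin{corollary}\label{cor:cert}
Let $\varepsilon$ and $R$ be rational constants. For every sound certification method and every $K$, there is a finite-state system that is safe for $\mathcal S_K$ and is never certified. Moreover, no algorithm approximates $\sigma^\star(G)$ within a constant factor.
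\end{corollary}
\begin{proof}
Suppose the method certifies every system that is safe for $\mathcal S_K$. Run it on the system of Theorem~\ref{thm:main}, and in parallel search for a zero of $p$. Exactly one of the two succeeds, which decides whether $p$ has a zero. For the last claim, an approximation within a factor $c$ separates $\sigma^\star\le1$ from $\sigma^\star\ge K$ when $K>c^2$.
\end{proof}

The system in Corollary~\ref{cor:cert} depends on the method. For outer bounding the FRS, one system defeats all methods. Attach to $G$ a scalar register that does not affect the loop:
\begin{equation}\label{eq:reg}
x_{t+1}=\mu(q_t)\,x_t,\qquad x_0\in[1,2],\qquad \mu:Q\to\{\tfrac12,1\}.
\end{equation}
Let $FRS_\star(\mathcal S)$ be the set of all values $x_t$ with $q_t=q_\star$, over all times and all trajectories with $\Delta\in\mathcal S$. It is the slice of the infinite-horizon FRS at the alarm state.

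\begin{theorem}\label{thm:frs}
Fix $K,\varepsilon,R$ as in Theorem~\ref{thm:main}. There is a finite-state system with a register \eqref{eq:reg} such that $\mathcal X:=FRS_\star(\mathcal S)\subseteq[0,1]$ is the same for all $\mathcal F\subseteq\mathcal S\subseteq\mathcal B_K$ and has the following property. Suppose an algorithm lists semialgebraic sets $\Omega_1,\Omega_2,\ldots\supseteq\mathcal X$, described with rational coefficients. Then there is a $c>0$ such that, for every $i$, both the measure of $\Omega_i\setminus\mathcal X$ and the Hausdorff distance between $\Omega_i$ and $\mathcal X$ are at least $c$.
\end{theorem}
\begin{proof}
Let $S$ be an undecidable r.e.\ set of positive integers. By Lemma~\ref{lem:arith} there is a system $\mathcal E$ whose solutions have exactly the elements of $S$ as their first coordinates. Use $G_{\mathcal E}$, with $\mu(q)=\frac12$ precisely in the probing states where $1\notin J$. The register is then halved $L_1$ times. Lemmas~\ref{lem:ideal} and~\ref{lem:sound} give
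\[
\mathcal X=\bigcup_{j\in S}I_j,\qquad I_j:=[2^{-j},2^{1-j}].
\]
The inclusion $I_j\subseteq\Omega_i$ is decidable \cite{Ta}. Hence $S':=\{j: I_j\not\subseteq\Omega_i\text{ for some }i\}$ is r.e., and it is disjoint from $S$. Since $S$ is undecidable, some $j$ lies in neither $S$ nor $S'$. For this $j$, the interval $I_j$ is contained in every $\Omega_i$, and its interior misses $\mathcal X$. Take $c=2^{-j-1}$.
\end{proof}

\subsection{Application to sampled-data and polynomial systems}
The perturbation may also be a continuous-time system. Let $\bar v$ be the zero-order hold of $v$ with period $1$, and replace the second equation of \eqref{eq:loop} by
\begin{equation}\label{eq:sd}
l_t=\int_t^{t+1}\big(\Delta(\bar v+w)\big)(\theta)\,d\theta+n_t,\qquad
\norm{w}_{\mathcal L_2}\le R,\quad |n_t|\le\varepsilon .
\end{equation}

\begin{proposition}
For the loop \eqref{eq:sd}, the system of Theorem~\ref{thm:main} reaches the alarm for some $\Delta\in\mathbb{RH}_\infty$ of norm at most $1$ if $p$ has a zero in the positive integers. Otherwise it is safe for all $\Delta\in\mathbb{RH}_\infty$ of norm at most $K$.
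\end{proposition}
\begin{proof}
The hold is an isometry from $\ell_2$ to $\mathcal L_2$, and averaging is a contraction from $\mathcal L_2$ to $\ell_2$. So \eqref{eq:sd} has the form $l=h*v+\nu$, with $\norm{h}_{\Hinf}\le K$ and $|\nu_t|\le KR+\varepsilon$. The second claim follows as in Theorem~\ref{thm:main}.

If $L$ solves $\mathcal E$, the transfer function $\sum_j2^{-j}e^{-s(L_j-1)}$ produces $h=h^L$. Replace each delay $e^{-s\theta}$ by the all-pass function $\big(\frac{2N-s\theta}{2N+s\theta}\big)^N$. The result is stable and rational, with norm at most $1$. By dominated convergence on the imaginary axis, these operators converge strongly on $\mathcal L_2$ as $N\to\infty$. For large $N$, the first $2H$ samples of the response to the probe and the ideal outputs therefore change by less than $1$ in normalized units. By causality and induction on time, Lemma~\ref{lem:ideal} applies.
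\end{proof}

Discontinuous guards are not essential either. The next result concerns a discrete-time analogue of the polynomial model in \cite{YPAS}, with a time-varying parameter $\delta$ and a persistent perturbation $\xi$ of every state:
\begin{equation}\label{eq:poly}
x_{t+1}=F(x_t,l_t,\delta_t)+\xi_t\in\R^3,\qquad v_t=\delta_t\in\mathcal D,\qquad
l=\Delta(v+w)+n,\qquad \xi_t\in[-\tfrac18,\tfrac18]^3 .
\end{equation}

\begin{proposition}
Fix $K,\varepsilon,R$ as in Theorem~\ref{thm:main}. From $p$ one can compute a polynomial map $F$, a finite set $\mathcal D$, an initial state and a target box, all with rational data, such that the following holds. If $p$ has a zero in the positive integers, some $\delta$ and some $\Delta\in\mathcal F$ steer \eqref{eq:poly} to the target for all $w,n,\xi$. Otherwise no trajectory with $\Delta\in\mathcal B_K$ reaches the target. Every trajectory that reaches the target stays in a computable bounded box until then.
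\end{proposition}
\begin{proof}
Work in normalized units and number the states of $G_{\mathcal E}$ as $1,\dots,m$. Let $\mathcal D:=r(Q)$, which is a set of integers. Let $B$ exceed the modulus of every expected reading by $1$. Write $x=(x^1,x^2,x^3)$ and define
\[
d(x^1,l,\delta):=\min_{q\text{ live},\ y\in Y_q}\max\{12|x^1-q|,\ |l-y|,\ 4|\delta-r(q)|\}.
\]
The boxes $\{|x^1-q|\le\frac13,\ |l-y|\le4\}$ are disjoint. Choose a continuous piecewise linear function $\phi_1(x^1,l)$ with values in $[1,m]$ that equals $f(q,y)$ on each of them. Put
\[
\phi_2:=\max\{\clip(d-3),\ \clip(2x^2-\tfrac12)\}.
\]
Using Bernstein polynomials, compute $F_1,F_2$ within $\frac18$ of $\phi_1,\phi_2$ on the set
\[
x^1\in[0,m+1],\quad x^2\in[-1,2],\quad |l|\le4B,\quad \delta\in\mathcal D .
\]
Let $F_3:=(x^3)^2+l^2/(8B^2)$. The initial state is $(q_0,0,0)$. The target is given by $|x^1-q_\star|\le\frac14$, $|x^2|\le\frac14$, $|x^3|\le\frac12$.

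If $L$ solves $\mathcal E$, take $\Delta=h^L$ and let $\delta$ be the output sequence of $G_{\mathcal E}$ under $h^L$. By induction, $|x^1_t-q_t|\le\frac14$, $|x^2_t|\le\frac14$ and $|x^3_t|\le\frac12$ for $t\le2H$. Indeed, for $t<2H$ these bounds give $d\le3$ and $\phi_2=0$, and we have $|l_t|\le B$. So the target is reached at time $2H$.

Conversely, suppose the target is reached at time $T$. The set $\{x^3\ge\frac32\}$ is forward invariant, and it is entered whenever $|l_t|>4B$. So $|l_t|\le4B$ for $t<T$, and $x_t$ stays in $[0,m+1]\times[-1,2]\times[-\frac18,\frac32]$ for $t\le T$. If $d\ge4$ at some $t<T$, then $x^2\ge\frac34$ from time $t+1$ to time $T$, which is impossible. Hence $d<4$ for all $t<T$.

Suppose $|x^1_t-q_t|\le\frac14$, and let $(q,y)$ attain the minimum in $d$. Then $|x^1_t-q|<\frac13$ forces $q=q_t$. Also $\delta_t=r(q_t)$ and $|l_t-y|<4$. So $q_{t+1}:=f(q_t,y)$ is a transition of $G_{\mathcal E}$, and $|x^1_{t+1}-q_{t+1}|\le\frac14$. We obtain a trajectory of $G_{\mathcal E}$ with $q_T=q_\star$. If $\Delta\in\mathcal B_K$, Theorem~\ref{thm:main} shows that $p$ has a zero in the positive integers.
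\end{proof}

\section{Robust Reachability Analysis on Finite Horizons}\label{sec:finite}
On a finite horizon only finitely many entries of $h$ matter. They are described by the Carath\'eodory--Fej\'er theorem, in the form used for model validation in \cite{PKTKN}. Real numbers $h_0,\dots,h_{T-1}$ begin an element of $\mathcal S_\sigma$ if and only if their lower triangular Toeplitz matrix has spectral norm at most $\sigma$.

\begin{lemma}\label{lem:finite}
Given $G$, $T$ and rational $\sigma,\varepsilon,R(0),\dots,R(T-1)$, it is decidable whether $G$ is safe on $[0,T]$ for $\mathcal S_\sigma$.
\end{lemma}
\begin{proof}
Each of the finitely many paths of length $T$ from $q_0$ to $q_\star$ fixes $v$. Its guards, the Toeplitz bound and Assumption~\ref{ass:dist} are semialgebraic conditions on the first $T$ entries of $h,w,n$. Their feasibility is decidable \cite{Ta}.
\end{proof}

The contrast with Proposition~\ref{prop:tv} persists here as a difference in complexity.

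\begin{proposition}
Fix $K,\varepsilon,R$ as in Theorem~\ref{thm:main}. Given $G$, and $T$ in unary, it is NP-hard to distinguish the systems that are unsafe on $[0,T]$ for $\mathcal F$ from those that are safe on $[0,T]$ for $\mathcal B_K$.
\end{proposition}
\begin{proof}
Assume \eqref{eq:norm}. Take a formula in conjunctive normal form with variables $0,\dots,N-1$ and clauses $1,\dots,C$. Put $A:=1+16N(K+1)$. In round $c$ the system outputs $A^c$, followed by $N-1$ zeros. At position $i$ of the round it accepts the bit $b\in\{0,1\}$ if $|l_t/A^c-b/N|\le1/(8N)$, and otherwise it switches off. It also switches off unless the bits of round $c$ satisfy clause $c$. After round $C$ it enters the alarm state. This description has polynomial size, and $T=NC$.

A satisfying assignment $(b_i)$ triggers the alarm through $h=\sum_i(b_i/N)z^i\in\mathcal F$. Conversely, at position $i$ of any round $c$,
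\[
\Big|\frac{l_t}{A^c}-h_i\Big|\le\frac{K}{A-1}+\frac1A\le\frac1{16N}.
\]
So an accepted bit $b$ satisfies $|h_i-b/N|\le3/(16N)$, and it is the same in all rounds. If the alarm is reached, these bits satisfy the formula.
\end{proof}

\section{Robust Reachability Analysis with Unbounded Disturbance Energy}\label{sec:energy}
We now show that the finite-energy hypothesis in Theorem~\ref{thm:main} is sharp. If $R(t)\to\infty$, however slowly, a small extra part of $\Delta$ can act as a matched filter. It collects a long, weak disturbance and releases it as a short burst. The disturbance must be almost uncorrelated with the signals already in the loop. A union bound would cost a logarithmic factor that a slowly growing $R$ cannot pay for. We avoid it by using \v Sid\'ak's inequality, in the manner of Gluskin \cite{Gl}.

\begin{lemma}\label{lem:seq}
For each rational $\gamma\in(0,1)$ one can compute integers $\lambda$ and $M_0$ with the following property. For every $M\ge M_0$ and every family $\mathcal A$ of at most $8M$ vectors in $\R^M$, there is an $s\in\R^M$ such that, after extending $s$ by zero,
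\begin{subequations}
\begin{align}
&|a^\top s|\le\lambda\norm{a}_2\quad(a\in\mathcal A),\qquad \norm{s}_{\Hinf}\le2\lambda\sqrt M,\label{eq:s1}\\
&\Big|\sum_is_i^2-M\Big|\le\gamma M,\qquad \Big|\sum_is_is_{i+\tau}\Big|\le\gamma M\quad(\tau\ne0).\label{eq:s2}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Add to $\mathcal A$ the vectors $(\cos i\omega)_i$ and $(\sin i\omega)_i$ for $8M$ equally spaced frequencies $\omega$. The first bound in \eqref{eq:s1} then implies that the Fourier transform of $s$ has modulus at most $\lambda\sqrt M$ on this grid. Bernstein's inequality for the derivative of a polynomial gives $\norm{s}_{\Hinf}\le\lambda\sqrt M+\frac\pi8\norm{s}_{\Hinf}$, and the second bound follows.

Let $s$ be standard Gaussian. \v Sid\'ak's inequality \cite{Si} states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So \eqref{eq:s1} has probability at least $(1-2e^{-\lambda^2/2})^{24M}$. Choose $\lambda\ge2$ so that this is at least $e^{-\gamma^2M/16}$.

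Each expression in \eqref{eq:s2} has the form $|s^\top Ws-\operatorname{tr}W|$, with $W$ symmetric and of spectral norm at most $1$. A standard Gaussian $\zeta$ satisfies $\mathbb E\,e^{\theta(\zeta^2-1)}\le e^{2\theta^2}$ for $|\theta|\le\frac14$. Diagonalizing $W$ and applying the Chernoff bound with $\theta=\pm\gamma/4$ shows that each inequality fails with probability at most $2e^{-\gamma^2M/8}$. There are $M$ distinct nontrivial inequalities. Choose $M_0$ so that $2M<e^{\gamma^2M/16}$ for $M\ge M_0$. Then all the conditions hold together with positive probability.
\end{proof}

\begin{theorem}\label{thm:energy}
Let $R$ be computable, rational-valued, nondecreasing and unbounded. From a finite-state system $G$ and rationals $\sigma,\varepsilon\ge0$ and $\eta\in(0,1]$, one can compute a horizon $T$ with the following property. If $G$ is safe on $[0,T]$ for $\mathcal S_{\sigma+\eta}$ at level $(\varepsilon+\eta,(1+\eta)R)$, then $G$ is safe for all time for $\mathcal S_\sigma$ at level $(\varepsilon,R)$.
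\end{theorem}
\begin{proof}
Let $m:=|Q|$, and let $B\ge1$ bound the moduli of all outputs and finite guard endpoints. Put
\[
U:=B+\varepsilon,\qquad D:=mU(1+4\sigma),\qquad \gamma:=\frac{\eta}{3D}.
\]
Take $\lambda,M_0$ from Lemma~\ref{lem:seq}, and set $\rho:=3D\lambda U/\eta$. Since $R$ is computable and unbounded, we can find a multiple $M\ge M_0$ of $m$ with
\begin{equation}\label{eq:M}
(1+\sigma)\frac{\rho\lambda}{\sqrt M}\le\frac\eta3,\qquad \eta R(M)\ge2\rho .
\end{equation}
Let $T:=3M$. Suppose a trajectory with $h\in\mathcal S_\sigma$ and disturbances $w,n$ of level $(\varepsilon,R)$ reaches the alarm. We must reach it by time $T$ under the enlarged bounds. We may assume that the given trajectory reaches it only after time $T$.

\emph{Step 1: a short continuation.} Since $|v_t+w_t|\le U$, the signal $h*(v+w)$ has energy at most $3M\sigma^2U^2$ on $[0,3M)$. Divide $[2M,3M)$ into windows of length $m$. On one of them, say $[t_1,t_1+m)$, this energy is at most $3m\sigma^2U^2$.

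The graph has a path from $q_{t_1}$ to the alarm. As the alarm is absorbing, we may take one with exactly $m$ transitions. Follow the given trajectory up to $t_1$, and then follow this path with inputs of modulus at most $B$. Call the resulting signals $v'$ and $l'$. On $[0,t_1+m)$ define
\[
u':=v'+w,\qquad d:=l'-h*u'-n,
\]
and set both to zero elsewhere. The defect $d$ vanishes before $t_1$. On the window, $\norm{v'-v}_2\le2B\sqrt m$. Hence
\[
\norm{d}_1\le\sqrt m\,\norm{d}_2\le\sqrt m\,\big(U\sqrt m+\sigma U\sqrt{3m}+2\sigma B\sqrt m\big)\le D .
\]

\emph{Step 2: producing the defect.} Index $s\in\R^M$ by the times in $[M,2M)$, and write $\check s_i:=s_{-i}$. Apply Lemma~\ref{lem:seq} to the following linear functionals of $s$:
\begin{itemize}
\item the $M$ coordinates, each of norm $1$;
\item $(h*s)_t$ for $M\le t<3M$, each of norm at most $\sigma$;
\item $(\check s*u')_\tau$ for $|\tau|<2M$, each of norm at most $U\sqrt M$.
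\end{itemize}
There are fewer than $7M$ of them, and $(\check s*u')_\tau=0$ for all other $\tau$. Define
\[
\tilde w:=\frac{\rho}{\sqrt M}\,s,\qquad g:=\frac{d*\check s}{\rho\sqrt M}.
\]
Since $t_1\ge2M$, the sequence $g$ is a causal finite impulse response. By \eqref{eq:s1}, $\norm{g}_{\Hinf}\le2D\lambda/\rho\le\eta$, so $h+g\in\mathcal S_{\sigma+\eta}$.

The signal $\tilde w$ vanishes before time $M$ and satisfies $\norm{\tilde w}_2\le2\rho$ and $\norm{\tilde w}_\infty\le\rho\lambda/\sqrt M$. By \eqref{eq:M}, $w+\tilde w$ satisfies the bounds of level $(\varepsilon+\eta,(1+\eta)R)$. At every time $t<3M$ we also have
\[
|(h*\tilde w)_t|\le\frac{\sigma\rho\lambda}{\sqrt M}\le\frac\eta3,\qquad
|(g*u')_t|\le\frac{D\lambda U}{\rho}=\frac\eta3,\qquad
|(g*\tilde w-d)_t|\le D\gamma=\frac\eta3 .
\]
The last bound follows from \eqref{eq:s2}, because $g*\tilde w=d*(\check s*s)/M$. Thus, on $[0,t_1+m)$,
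\[
l'=(h+g)*(v'+w+\tilde w)+n'\quad\text{with}\quad|n'_t-n_t|\le\eta .
\]
So the path of Step 1 is a trajectory under the enlarged bounds. It reaches the alarm by time $t_1+m\le T$.
\end{proof}

Combining the two directions gives an exact threshold. For a fixed profile $R$, the \emph{margin problem} has the input $(G,\sigma,\varepsilon,\eta)$ of Theorem~\ref{thm:energy}. It is promised that $G$ is either unsafe for $\mathcal S_\sigma$ at level $(\varepsilon,R)$, or safe for $\mathcal S_{\sigma+\eta}$ at level $(\varepsilon+\eta,(1+\eta)R)$. The task is to say which.

\begin{corollary}
Let $R\ge0$ be computable, rational-valued and nondecreasing. The margin problem for finite-state systems is decidable if and only if $R$ is unbounded.
\end{corollary}
\begin{proof}
If $R$ is unbounded, compute $T$ from Theorem~\ref{thm:energy} and use Lemma~\ref{lem:finite} to test safety on $[0,T]$ under the enlarged bounds. Success excludes the first alternative, and failure excludes the second. If $R\le\bar R$ for some integer $\bar R$, take $\sigma=\varepsilon=\eta=1$ and apply Theorem~\ref{thm:main} with $K=2$ and level $(2,2\bar R)$.
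\end{proof}

\section{Examples}\label{sec:ex}
\subsection{An approximate delay is not a reliable queue}\label{sec:queue}
Suppose that data $v_0,\dots,v_{M-1}\in\{-1,1\}$ are sent through $h=z^{M-1}+g$, where
\[
g:=-\frac{2v_0}{M}\sum_{i=0}^{M-1}v_i\,z^{M-1-i}.
\]
Then $\norm{g}_\infty=2/M$ and $\norm{g}_2=2/\sqrt M$. For large $M$, a probe of fixed amplitude and precision cannot distinguish $h$ from a pure delay. Yet $(h*v)_{M-1}=-v_0$, so the first stored bit comes back inverted. This is why Section~\ref{sec:constr} stores periods rather than data.

\subsection{Two quadratic equations}
The equation $x^2=2y^2$ can be put in the form \eqref{eq:forms} with nine unknowns:
\begin{gather*}
o=1,\quad x'=x+o,\quad y'=y+o,\quad X=\lcm(x,x'),\quad Y=\lcm(y,y'),\\
X=s+x,\quad Y=s'+y,\quad s=s'+s' .
\end{gather*}
The associated system is safe for $\mathcal B_K$ because $\sqrt2$ is irrational.

The equation $x^2=61y^2+1$ gives a system of the same kind, which is unsafe for $\mathcal F$. Its least positive solution has $x=1\,766\,319\,049$, and $\lcm(x,x+1)$ is one of the unknowns. By Lemmas~\ref{lem:ideal} and~\ref{lem:sound}, an alarm can first occur only at time $2H\ge2(x^2+x)$. This system is therefore safe for all of $\mathcal B_K$ during its first $6\times10^{18}$ steps, and it later fails for a perturbation of norm less than $1$.

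\section{Conclusions}\label{sec:conc}
One block of unmodeled LTI dynamics makes infinite-horizon safety undecidable for finite-state systems with finite-energy disturbances, and no margin in the norm removes the difficulty. On this class, every sound algorithm based on dissipation inequalities and IQCs is conservative by an unbounded factor, as is every other sound algorithm. Decidability returns if time invariance is dropped in the undisturbed loop, if the horizon is fixed, or, up to a margin, if the disturbance energy has an unbounded computable profile. The systems we construct remember a failed test forever. The results therefore do not settle the problem for nominal systems with fading memory, nor the problem of robust stability from arbitrary initial states of $\Delta$.

\end{document}
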